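# Speed Limits for Safe Zeroth-Order Optimization along Fresh Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order feedback linearization (ZOFL) stays nearly feasible by sampling more random directions per step than there are constraints. We study what is possible with any batch size $k$. Our limits apply to every method that steps within the span of $k$ fresh isotropic directions, even if it knows the problem completely. For $m$ smooth equality constraints with full-rank Jacobian and $k\le m-3$, a bounded trajectory that lowers the objective by a constant in $O(1/\eta)$ steps of length $O(\eta)$ has violation $\Omega(\eta)$, on every instance. We then consider a linear objective along a straight safe corridor with an arbitrary bounded convex cross-section. The optimal number of directions per unit of progress is determined, up to constants and logarithmic changes in $k$, by the ground-state energy of a Schrödinger operator. When $k$ and a logarithmic term are small relative to an effective dimension, this number is $(2+o(1))\sqrt{\lambda_0}$, where $\lambda_0$ is the first Dirichlet eigenvalue of the cross-section. For linear equality constraints with Euclidean tolerance $\delta$ and small batches, it is asymptotically the nuclear norm of the Jacobian divided by $\delta$. The matching strategies use knowledge of the cross-section.

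**Keywords.** zeroth-order optimization; feasibility; lower bounds; batch size; Dirichlet eigenvalue

**MSC codes.** 90C56, 93E20, 35P15

## 1. Introduction

A safe learning method has to make progress without leaving a prescribed region. When only function values are available, zeroth-order (ZO) methods probe a few random directions and move along a combination of them [1]. These directions supply information, but they also restrict motion: a step that improves the objective usually disturbs the constraints.

Zhang, Zardini, Ozdaglar, Shamma and Li [2] cancel this disturbance by feedback linearization (FL). For $m$ constraints in $\mathbb R^n$ and stepsize $\eta$, their ZOFL algorithm has violation $O(\eta)$, apart from a transient and a finite-difference error. They conjecture $O(\eta^2)$ for a midpoint variant. Their analysis uses more than $32m\log n$ directions per step. The later random-subspace SQP method of Zhang and Zardini [3] also needs more directions than equality constraints.

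These results do not say what is lost when the batch is too small for cancellation, or how the loss depends on the constraints. The closest result we know comes from discrepancy theory. Smirnov and Vershynin [4] keep an isotropic random walk in a symmetric convex body by discarding a fraction of its steps, and bound that fraction through the Dirichlet eigenvalue. Their lower bound is one-dimensional. This leads to the following question:

> *How fast can a method that moves along $k$ fresh random directions per step decrease the objective while remaining safe?*

**Our Contributions.** First, for equality constraints with full-rank Jacobian and $k\le m-3$, we bound progress in terms of the violation and the sum of all but the $k+2$ largest singular values. For linear problems the bound is attained up to constant factors in the speed and in $k$, for $k<m/2-1$ (Theorem 3.1). It extends to every smooth instance when the iterates are bounded and the steps are short (Theorem 3.2). In particular, no midpoint or higher-order scheme beats violation of order $\eta$ at these batch sizes.

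Second, for straight corridors with any bounded convex cross-section, we prove a spectral speed limit (Theorem 4.1) and construct strategies that approach it (Theorem 4.2). The two agree up to constants and logarithmic changes in $k$. They agree up to $1+o(1)$ when the effective dimension is large (Corollary 4.3).

The limits place no restriction on information, memory or computation. They do restrict motion, so they do not cover methods that step along stored directions, such as momentum.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $Z$ for an independent standard Gaussian vector. The letter $C$ denotes absolute constants. For a random vector $Y$ with density $p$, the entropy is $\mathcal H(Y)=-\mathbb E\log p(Y)$ and the Fisher information is $I(Y)=\mathbb E\|\nabla\log p(Y)\|^2$.

## 2. Preliminaries

We consider minimizing $f:\mathbb R^n\to\mathbb R$ subject to $h(x)=0$ or $h(x)\le0$, where $h:\mathbb R^n\to\mathbb R^m$ has Jacobian $J_h$.

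### 2.1 Random Directions as Actuators: A Control Perspective

ZOFL updates $x_{t+1}=x_t-\eta(\widetilde\nabla f+\widetilde J_h^\top\mu_t)$, where the multiplier $\mu_t$ is the control input. The gradient estimate and every row of the Jacobian estimate lie in the span of the sampled directions. We give the controller this entire span.

**Definition 1 (Fresh-direction method).** A fresh-direction method with batch size $k$ is a process $(x_t)$, adapted to a filtration $(\mathcal F_t)$, such that
$$x_{t+1}=x_t+U_tc_t .$$
Here $U_t\in\mathbb R^{n\times k}$ is a standard Gaussian matrix independent of $\mathcal F_t$, and $U_t,c_t$ are $\mathcal F_{t+1}$-measurable. The input $c_t$ may depend arbitrarily on $f$ and $h$.

Normalizing the columns does not change their span, so directions drawn uniformly from the sphere are included. The class contains ZOFL, its plug-in baseline, and its midpoint variant, whose two stages share their directions [2]. It also contains the method of [3], with a rejected batch counted as a null step. Each direction costs these methods at least two evaluations.

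### 2.2 Safe Corridors: Baseline and Challenges

**Problem Setup.** Let $B\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $y\in\mathbb R^d$ and $z\in\mathbb R$ be the first $d+1$ coordinates of $x$. The objective is $-z$, and $x$ is safe when $y\in B$. The dynamics are
$$y_{t+1}=y_t+A_tc_t,\qquad z_{t+1}=z_t+g_t^\top c_t, \tag{1}$$
where $A_t\in\mathbb R^{d\times k}$ and $g_t\in\mathbb R^k$ are independent and standard Gaussian.

If $k>d$, inputs in $\ker A_t$ give unlimited progress. This is the cancellation used by FL. We therefore assume $k<d$. Safe steps are then integrable, because $\|c_t\|\le\operatorname{diam}(B)/\sigma_{\min}(A_t)$ and $\mathbb E\,\sigma_{\min}(A_t)^{-1}<\infty$.

**Definition 2 (Safe speed).** Let
$$v_k(B)=\sup\ \liminf_{T\to\infty}\frac{\mathbb E(z_T-z_0)}{T}.$$
The supremum is over initial distributions and fresh-direction methods that keep every $y_t$ in $B$ almost surely.

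Thus $k/v_k(B)$ is the optimal number of directions per unit of progress.

**A Baseline Bound and Its Limitation.** Let $B$ be a ball of radius $\delta$ and let $k\le d/2$. One step from the center can gain order $\delta\sqrt{k/d}$, so bounding steps separately gives nothing better. Such a step uses up the room needed by later steps, however. The sustainable speed is only of order $\delta k/d$. To see this, we need a potential that measures the remaining room.

## 3. Speed Limits under Equality Constraints

### 3.1 Linear Constraints

Let $h(x)=Jx$, where $J$ has rank $m<n$, and let $f(x)=-e^\top x$ for a unit vector $e\in\ker J$. In singular coordinates, $\{\|h\|\le\delta\}$ is a corridor with cross-section
$$B_\delta=\{y\in\mathbb R^m:\|\Sigma y\|\le\delta\},\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m).$$
Write $S_j=\sum_{i>j}\sigma_i$, so that $S_0$ is the nuclear norm of $J$.

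**Key idea.** We use the potential $\frac12y^\top\Sigma y$. The norm of its gradient is exactly the violation, and its Laplacian is $S_0$.

**Theorem 3.1.** *If $k\le m-3$, then*
$$v_k(B_\delta)\le\frac{k\delta}{S_{k+2}}.$$
*If $0\le j<k<m$, then*
$$v_k(B_\delta)\ge\frac{(k-j)\,\delta}{\big(1+C(\sigma_{j+1}/S_j)^{1/3}\big)S_j}.$$

**Remark 1 (Interpretation of the Bounds).** If $k\sigma_1=o(S_0)$, taking $j=0$ gives
$$k/v_k(B_\delta)=(1+o(1))\,S_0/\delta .$$
In general, taking $j=k+2$ shows that a batch of size $2k+2<m$ attains the limit for batch size $k$ up to a constant. The strategy spends $j$ directions on exact cancellation of the $j$ stiffest outputs and lets the others fluctuate. Up to these constants, partial FL captures the whole benefit of batching.

### 3.2 Nonlinear Constraints

**Assumption 1 (Bounded iterates).** The iterates lie in a compact set $\mathcal D\subset\mathbb R^n$.

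**Assumption 2 (Regularity and conditioning).** The functions $f,h$ are $C^2$ on $\mathbb R^n$, and $J_h$ has rank $m<n$ on $\mathcal D$. On $\mathcal D$, the projection of $\nabla f(x)$ onto $\ker J_h(x)$ has norm at most $L_f$, where $L_f>0$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $k\le m-3$. Set $S=\min_{x\in\mathcal D}\sum_{i>k+2}\sigma_i(J_h(x))$, and let $0\le\delta\le\rho\le1$. Suppose a fresh-direction method almost surely satisfies $\|h(x_t)\|\le\delta$ for $t\le T$ and $\|x_{t+1}-x_t\|\le\rho$ for $t<T$. Then*
$$\mathbb E[f(x_0)-f(x_T)]\le\frac{L_f\,kT\,\delta}{S}+C_1(\rho+T\rho^2),$$
*where $C_1$ depends only on $f,h,\mathcal D,L_f$.*

Both theorems are proved in Appendix B.

## 4. Extension to the Inequality-constrained Setting

Convex inequality constraints on $y$, or equality constraints measured in another norm, lead to general cross-sections. Fix a convex body $B\subset\mathbb R^d$ with diameter $R$ and inradius $r$.

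**A soft eigenvalue.** Let $\lambda_0$ be the first Dirichlet eigenvalue of $-\Delta$ on $B$. It cannot describe every batch size, since a single very thin direction makes it huge and FL cancels that direction cheaply. We therefore soften the boundary. For $s>0$, define
$$Q_s(y)=\frac{\operatorname{dist}(y,B)^2}{s^4},\qquad \lambda_s=\min_{\int\psi^2=1}\int_{\mathbb R^d}\|\nabla\psi\|^2+Q_s\psi^2,\qquad \Lambda_s=s^2\lambda_s .$$
We have $\lambda_s\le\lambda_0$ and $\Lambda_s\le d$, and $\Lambda_s$ takes every value in $(0,d/2]$ (Lemma F.1). Informally, $\Lambda_s$ counts the directions in which $B$ is restrictive at scale $s$.

**Key idea.** The following heuristic guides the proof. If $\psi$ is the minimizer, then $V=-\log\psi$ satisfies $\Delta V=\lambda_s+\|\nabla V\|^2$ on $B$. Along a Gaussian direction, $V(y)-\sqrt{\lambda_s}\,z$ therefore has mean squared slope equal to its mean curvature. A line search should lower it by about $1/2$, wherever it starts.

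**Theorem 4.1 (Speed limit).** *There is an absolute constant $C_0$ with the following property. Suppose $0<\varepsilon\le1/16$ and*
$$\varepsilon^2\Lambda_s\ge C_0\big(k+\log(2+d+R/s)\big). \tag{2}$$
*Then, for every fresh-direction method that keeps $y_t$ in $B$ and every stopping time $\tau$ with finite mean,*
$$\mathbb E(z_\tau-z_0)\le(1+20\varepsilon)\frac{k\,\mathbb E\tau}{2\sqrt{\lambda_s}}+2R\sqrt{d/\Lambda_s}.$$
*In particular, $v_k(B)\le(1+20\varepsilon)k/(2\sqrt{\lambda_s})$.*

**Theorem 4.2 (Attainable speeds).** *For all $k<d$ and $s>0$,*
$$v_k(B)\ge\frac{k}{2\sqrt{\lambda_0}}\qquad\text{and}\qquad v_k(B)\ge\frac{k}{8\sqrt{\lambda_s}}\exp\Big(-\frac{8\Lambda_s}{k}\Big(1+\log\frac{\lambda_0}{\lambda_s}\Big)\Big).$$

**Corollary 4.3.** *Let $\ell=\log(dR/r)$. There is an absolute constant $C$ such that the following hold.*

*(i) If $\Lambda_s\ge C\ell$, then*
$$\frac{k}{v_k(B)}\ge\sqrt{\lambda_s}\ \text{ for }k\le\frac{\Lambda_s}{C},\qquad \frac{k}{v_k(B)}\le22\sqrt{\lambda_s}\ \text{ for }C\ell\Lambda_s\le k<d .$$

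*(ii) If $q=(k+\ell)/(r\sqrt{\lambda_0})\le1/C$, then*
$$\frac{k}{2\sqrt{\lambda_0}}\le v_k(B)\le(1+Cq^{1/3})\frac{k}{2\sqrt{\lambda_0}}.$$

The proofs are in Appendices C–E.

**Remark 2 (Interpretation).** Part (i) describes the trade-off between batch size and cost for every convex body. The cost per unit of progress passes the level $\sqrt{\lambda_s}$ at batch size about $\Lambda_s$. Part (ii) gives the exact constant when the effective dimension $r\sqrt{\lambda_0}$ is large. In that range, seeing $k$ directions at once is asymptotically no better than seeing them one at a time.

## 5. Consequences for Midpoint Methods

In [2], the $O(\eta)$ violation is traced to the Euler discretization. For small batches, changing the discretization cannot remove it.

**Corollary 5.1.** *Suppose Assumptions 1 and 2 hold and $k\le m-3$. Fix $a,t_0,\Delta_0>0$. For each small $\eta$, suppose a fresh-direction method takes $\lfloor t_0/\eta\rfloor$ steps of length at most $a\eta$, keeps $\|h\|\le\delta(\eta)$, and lowers $f$ by at least $\Delta_0$ in expectation. Then*
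$$\liminf_{\eta\to0}\frac{\delta(\eta)}{\eta}\ge\min\Big\{a,\ \frac{S\Delta_0}{L_fkt_0}\Big\}.$$

*Proof.* Whenever $\delta(\eta)\le a\eta$, apply Theorem 3.2 with $\rho=a\eta$. Its remainder is $O(\eta)$. ∎

Guarantees that fail with probability $\beta$ can be handled too, when $\|h(x_0)\|\le\delta(\eta)$. Freeze the method just before it would break a bound. This changes the expected decrease by at most $\beta(\max_{\mathcal D}f-\min_{\mathcal D}f)$.

We do not address the conjecture of [2] at the large batch sizes used there. Corollary 5.1 shows that any such $O(\eta^2)$ guarantee needs at least $m-2$ directions per step.

## 6. Examples

**Componentwise tolerance.** Let $h(x)=y\in\mathbb R^m$ and require $\|h\|_\infty\le\delta$. As $m\to\infty$ with $k=o(m)$,
$$k/v_k([-\delta,\delta]^m)=(\pi+o(1))\sqrt m/\delta .$$
Indeed, $\lambda_0=m\pi^2/(4\delta^2)$. Since $Q_s$ is a sum over coordinates, $\lambda_s$ is $m$ times its one-dimensional value. That value is $(1-o(1))\pi^2/(4\delta^2)$ as $s/\delta\to0$, because the minimizers have a subsequence converging in $L^2$ to a function in $H_0^1(-\delta,\delta)$. For fixed $s/\delta$ and $\varepsilon$, condition (2) holds for large $m$, as $\Lambda_s$ is proportional to $m$. Now apply Theorems 4.1 and 4.2.

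**One curved constraint.** Let $h(x)=(\|y\|^2-1)/2$ with $y\in\mathbb R^{n-1}$. On $\{|h|\le1/4\}$ the smoothness and conditioning constants are absolute, and $\|y\|\le5/4$. Theorem 3.1 with $\Sigma=I$ bounds the speed by $5k/(4(n-k-3))$ for $k\le n-4$. So although $m=1$, every batch size $k\le n/2$ needs $\Omega(n)$ directions per unit of progress. This includes the logarithmic batch sizes allowed by [2].

## 7. Conclusions

For methods that move along fresh random directions, the cost of safety in a convex corridor is a spectral quantity. Under equality constraints it reduces to a tail sum of singular values, and for $k\le m-3$ it rules out violation $o(\eta)$ in the setting of Corollary 5.1.

Several limitations remain. The attaining strategies concern straight corridors, use knowledge of $B$, and start from a suitable random point. Theorem 3.2 does not cover $k\in\{m-2,m-1,m\}$. We also do not know whether the logarithm in Corollary 4.3(i) is necessary.

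## Appendix A. Other Related Works

Jägersküpper [5] proved lower bounds for unconstrained search along isotropic directions. Batch-size lower bounds for constant-step ZO-SGD appear in [6]. Information-based lower bounds are known for linear systems without transpose access [7] and for stochastic constraints [8]. Those bounds measure the cost of learning the problem, whereas ours remain after it has been learned.

Confining a walk by preserving a fixed distribution is an established idea in online discrepancy [4, 9]. The Metropolis argument of [4], run with steps of scale $\lambda_0^{-1/2}$, gives the first bound of Theorem 4.2 up to a constant, and we use the same stationary density for that bound. What we add is the sharp constant, the dependence on batch size, and the converse for general convex bodies.

Our strategy is a hit-and-run step [10] coupled to the objective. Its analysis uses a rescaled form of Talagrand's inequality, which also appears in [11]. Lemma F.2 follows the method of Brascamp and Lieb [12], and Lemma F.3 is an argument of Schechtman [13]. The standard Gaussian inequalities we use can be found in [14].

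## Appendix B. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $W(y)=\frac12y^\top\Sigma y$. Lemma B.1 with $\theta=\delta$ gives
$$\mathbb E\big[\delta(z_{t+1}-z_t)-W(y_{t+1})+W(y_t)\big]\le k\delta^2/S_{k+2}.$$
Since $W$ is bounded on $B_\delta$, summing over $t$ proves the upper bound.

For the lower bound, start with the first $j$ coordinates of $y$ equal to zero. Let the columns of $N_t\in\mathbb R^{k\times(k-j)}$ be an orthonormal basis of the kernel of the first $j$ rows of $A_t$, chosen as a function of those rows. Use inputs $c_t=N_tc_t'$. The remaining rows of $A_tN_t$ and the vector $N_t^\top g_t$ are independent and standard Gaussian.

This is system (1) with batch size $k-j$, in the ellipsoid defined by $\sigma_{j+1},\dots,\sigma_m$. Apply the first bound of Theorem 4.2 and Lemma B.2. ∎

*Proof of Theorem 3.2.* Here $O(\cdot)$ hides constants depending on $f,h,\mathcal D,L_f$. We may assume $\rho>0$. We may also assume $\delta\ge\rho^2$, since raising $\delta$ to $\rho^2$ changes the main term by $O(T\rho^2)$.

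Define
$$\Sigma(x)=(J_hJ_h^\top)^{1/2},\qquad \mu(x)=\Sigma^{-2}J_h\nabla f,\qquad W=\tfrac12h^\top\Sigma^{-1}h,\qquad F=f-\mu^\top h .$$
The maps $\Sigma^{-1}$ and $\mu$ are $C^1$ near $\mathcal D$, hence Lipschitz on $\mathcal D$.

Condition on $\mathcal F_t$, and write $x=x_t$ and $x'=x+Uc$. Quantities without an argument are evaluated at $x$. The vector $p=\nabla f-J_h^\top\mu$ is the projection of $\nabla f$ onto $\ker J_h$. Set
$$y=\Sigma^{-1}h,\qquad A=\Sigma^{-1}J_hU,\qquad g=-U^\top p/\|p\|,\qquad \theta=\delta\|p\|/L_f\le\delta .$$
If $p=0$, use any unit vector of $\ker J_h$ in place of $p/\|p\|$. The rows of $\Sigma^{-1}J_h$ are orthonormal and orthogonal to $\ker J_h$, so $A$ and $g$ are independent and standard Gaussian.

Taylor's theorem gives $h(x')=\Sigma(y+Ac)+O(\rho^2)$. Using $\|h(x')\|\le\delta$ and $\rho^2\le\delta\le\rho$, we get
$$W(x')=\tfrac12(y+Ac)^\top\Sigma(y+Ac)+O(\delta\rho^2).$$
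Similarly,
$$F(x')-F(x)=\nabla f^\top Uc-\mu^\top\big(h(x')-h(x)\big)+O(\rho^2)=p^\top Uc+O(\rho^2).$$
Since $W(x)=\frac12y^\top\Sigma y$ and $\|\Sigma y\|\le\delta$, Lemma B.1 yields
$$\mathbb E\Big[\frac{\delta}{L_f}\big(F(x)-F(x')\big)-W(x')+W(x)\Big]\le\frac{k\delta^2}{S}+O(\delta\rho^2).$$
Sum over $t$ and multiply by $L_f/\delta$. Along the trajectory, $W=O(\delta^2)$ and $F-f=O(\delta)$, which finishes the proof. ∎

### B.1 Bounding the Gain of One Step

**Lemma B.1.** *Let $\Sigma\succ0$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_m$, and let $k\le m-3$. Let $A\in\mathbb R^{m\times k}$ and $g\in\mathbb R^k$ be independent and standard Gaussian. For all $y$ and $\theta$,*
$$\mathbb E\sup_c\Big[\theta g^\top c-\tfrac12(y+Ac)^\top\Sigma(y+Ac)+\tfrac12y^\top\Sigma y\Big]\le\frac{k(\theta^2+\|\Sigma y\|^2)}{2S_{k+2}}.$$

*Proof.* By rotation invariance, take $\Sigma$ diagonal. Let $M=A^\top\Sigma A$. The supremum equals $\frac12u^\top M^{-1}u$ with $u=\theta g-A^\top\Sigma y$. Its average over $g$ is
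$$\tfrac12\theta^2\operatorname{tr}M^{-1}+\tfrac12(\Sigma y)^\top AM^{-1}A^\top(\Sigma y).$$

Changing the sign of a row of $A$ leaves $M$ fixed, so $\mathbb E[AM^{-1}A^\top]$ is diagonal. Let $a_i^\top$ be row $i$ and let $M_i=M-\sigma_ia_ia_i^\top$. Then $M^{-1}\preceq M_i^{-1}$, and $M_i$ is independent of $a_i$. Hence both $\mathbb E\operatorname{tr}M^{-1}$ and $\mathbb E\,a_i^\top M^{-1}a_i$ are at most $\mathbb E\operatorname{tr}M_i^{-1}$. By symmetry of the columns, it suffices to show $\mathbb E(M_i^{-1})_{11}\le1/S_{k+2}$.

The Schur complement formula gives $(M_i^{-1})_{11}=1/(Z^\top PZ)$. Here $Z$ is the first column of $A$ without entry $i$, and $P\succeq0$ is independent of $Z$. The matrix $P$ is obtained from $\Sigma$ by deleting row and column $i$ and subtracting a positive semidefinite matrix of rank $k-1$. By interlacing, its eigenvalues satisfy $p_l\ge\sigma_{l+k}$ for $l\le m-k$.

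Condition on $P$ and lower $p_1$ to $p_2$, which can only increase $1/(Z^\top PZ)$. For $\zeta>0$, Gaussian integration by parts gives
$$1\ge\mathbb E\frac{Z^\top PZ}{Z^\top PZ+\zeta}=\mathbb E\Big[\frac{\operatorname{tr}P}{Z^\top PZ+\zeta}-\frac{2Z^\top P^2Z}{(Z^\top PZ+\zeta)^2}\Big]\ge\mathbb E\frac{\operatorname{tr}P-2p_2}{Z^\top PZ+\zeta}.$$
Finally, $\operatorname{tr}P-2p_2=\sum_{l\ge3}p_l\ge S_{k+2}$. Let $\zeta\to0$. ∎

### B.2 Bounding the Eigenvalue of an Ellipsoid

**Lemma B.2.** *With $\omega=\sigma_1/S_0$, the body $B_\delta$ satisfies $2\delta\sqrt{\lambda_0}\le(1+C\omega^{1/3})S_0$.*

*Proof.* By scaling, take $\delta=1$. Let $a,\varepsilon\in(0,1)$, and let $\psi^2$ be the density of $Y\sim N(0,a\Sigma^{-1}/S_0)$. Then $\int\|\nabla\psi\|^2=S_0^2/(4a)$. Also, $\|\Sigma Y\|^2$ has mean $a$ and variance at most $2\omega$.

The cutoff $\chi(y)=\min\{1,(1-\|\Sigma y\|)_+/\varepsilon\}$ is $(\omega S_0/\varepsilon)$-Lipschitz. The test function $\chi\psi$ gives
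$$2\sqrt{\lambda_0}\le S_0\,\frac{a^{-1/2}+2\omega/\varepsilon}{\mathbb P(\|\Sigma Y\|\le1-\varepsilon)^{1/2}}.$$
If $\omega\le10^{-3}$, take $\varepsilon=\omega^{1/3}$ and $a=1-3\varepsilon$. By Chebyshev's inequality, the probability is at least $1-2\varepsilon$. Otherwise take $\varepsilon=1/2$ and $a=1/8$. By Markov's inequality, it is at least $1/2$. ∎

## Appendix C. Proof of Theorem 4.1

Write $Q=Q_s$, $\theta=\sqrt{\lambda_s}$ and $K=\varepsilon\sqrt{\Lambda_s}$. Condition (2) says $K^2\ge C_0(k+\log(2+d+R/s))$. We take $C_0$ large enough for each estimate below.

**Step 1: The potential.** By Lemma F.2, the minimizer defining $\lambda_s$ is $e^{-V}$, where
$$0\preceq\nabla^2V\preceq s^{-2}I,\qquad \Delta V=\lambda_s+\|\nabla V\|^2-Q .$$
Set
$$s_1=\sqrt\varepsilon\,s,\qquad \widetilde V=V+s_1^2Q,\qquad W(y)=\mathbb E\,\widetilde V(y+s_1Z).$$
Since $0\preceq\nabla^2Q\preceq2s^{-4}I$ almost everywhere, $0\preceq\nabla^2W\preceq2s^{-2}I$.

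Fix $y\in B$, and put $X=y+s_1Z$ and $b^2=\lambda_s+\|\nabla W(y)\|^2$. Let $\Pi$ be the projection onto $B$. We have $\nabla Q(X)=2(X-\Pi X)/s^4$ and $\langle X-\Pi X,\Pi X-y\rangle\ge0$. Gaussian integration by parts therefore gives
$$s_1^2\,\mathbb E\Delta Q(X)=\mathbb E\langle\nabla Q(X),X-y\rangle\ge2\,\mathbb EQ(X).$$
It follows that $\Delta W(y)\ge\lambda_s+\mathbb E[\|\nabla V(X)\|^2+Q(X)]$.

On the other hand, $s_1^2\|\nabla Q\|=2\varepsilon\sqrt Q$. By the Jensen and Cauchy–Schwarz inequalities,
$$\|\nabla W(y)\|^2\le(1+4\varepsilon^2)\,\mathbb E\big[\|\nabla V(X)\|^2+Q(X)\big].$$
Together with $\Delta W\le2d/s^2$, these bounds give
$$\Delta W(y)\ge(1-\varepsilon)b^2,\qquad \frac{K}{\varepsilon s}=\sqrt{\lambda_s}\le b\le\frac{2\sqrt d}{s}. \tag{3}$$

Define $D(u)=W(y+u)-W(y)-\nabla W(y)^\top u$. This function is convex and nonnegative, and $D(0)=0$. The gain of an input $c$ is
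$$\Gamma(c):=\theta g^\top c-W(y+Ac)+W(y)=b\,\xi^\top c-D(Ac),$$
where $\xi=(\theta g-A^\top\nabla W(y))/b$ is standard Gaussian in $\mathbb R^k$. We will prove
$$\mathbb E\sup_{c:\ y+Ac\in B}\Gamma(c)\le(1+20\varepsilon)\,k/2. \tag{4}$$

**Step 2: Mean curvature over a step.** The function $\Phi(t)=\mathbb E\widetilde V(y+tZ)$ is convex, and $\Phi'(s_1)=s_1\Delta W(y)$. For $0<\alpha\le\varepsilon s$ we have $\alpha^2/s_1^2\le\varepsilon$. Using $\sqrt{1+x}-1\ge\frac x2(1-\frac x4)$ and (3),
$$\begin{aligned}\mathbb ED(\alpha Z)&=\Phi\Big(\sqrt{s_1^2+\alpha^2}\Big)-\Phi(s_1)\\&\ge\Big(\sqrt{s_1^2+\alpha^2}-s_1\Big)s_1\Delta W(y)\ \ge\ (1-2\varepsilon)\frac{\alpha^2b^2}{2}.\end{aligned} \tag{5}$$

**Step 3: Uniformity over inputs.** A nonnegative function with Hessian at most $2s^{-2}I$ satisfies $\|\nabla D\|^2\le4D/s^2$. Hence $F=\sqrt{2D}$ is $(\sqrt2/s)$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}F(\alpha Z)\le2\alpha^2/s^2$. By (5),
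$$\mathbb EF(\alpha Z)\ge(1-2\varepsilon)\alpha b-\sqrt2\,\alpha/s .$$
Apply Lemma F.3 to $F(\alpha\,\cdot)$, and use $1/s\le\varepsilon b/K$ from (3). With probability at least $1-e^{-K^2/2}$,
$$\min_{\|c\|=\alpha}F(Ac)\ge\alpha b\Big(1-2\varepsilon-\sqrt2\,\varepsilon\,\frac{1+C\sqrt k+K}{K}\Big)\ge(1-4\varepsilon)\alpha b .$$
On this event,
$$\min_{\|c\|=\alpha}D(Ac)\ge(1-8\varepsilon)\,\alpha^2b^2/2. \tag{6}$$

Let $N=\lfloor K/\varepsilon\rfloor\le\sqrt d$, and let $\alpha_i=i\varepsilon/b$ for $0\le i\le N$. By (3), every $\alpha_i$ is at most $\varepsilon s$. Let $\mathcal G$ be the event that $\|\xi\|\le K/8$ and that (6) holds at every $\alpha_i$. Gaussian concentration for $\|\xi\|$ and a union bound give
$$\mathbb P(\mathcal G^c)\le\sqrt d\,e^{-K^2/2}+e^{-K^2/512}\le2e^{-K^2/512}.$$

**Step 4: The gain on $\mathcal G$.** Suppose $\alpha_i\le\|c\|<\alpha_{i+1}$ for some $i<N$. Since $D$ is nondecreasing along rays,
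$$\Gamma(c)\le\|\xi\|(b\alpha_i+\varepsilon)-(1-8\varepsilon)\frac{(b\alpha_i)^2}{2}\le\frac{\|\xi\|^2}{2(1-8\varepsilon)}+\varepsilon\|\xi\|.$$
Suppose instead that $\|c\|\ge\alpha_N$. Since $b\alpha_N\ge K/2$ and $1-8\varepsilon\ge1/2$, convexity gives
$$D(Ac)\ge\frac{\|c\|}{\alpha_N}(1-8\varepsilon)\frac{\alpha_N^2b^2}{2}\ge\frac{bK\|c\|}{8},$$
so $\Gamma(c)\le0$. Thus $\mathcal G$ contributes at most $(1+16\varepsilon)k/2+\varepsilon\sqrt k$ to (4).

**Step 5: The gain off $\mathcal G$.** A safe input has $\|Ac\|\le R$. Since $D\ge0$,
$$\Gamma(c)\le bR\big(1+\|g\|/\sigma_{\min}(A)\big).$$
Because $d\ge\Lambda_s\ge C_0k$, we have $\mathbb E\,\sigma_{\min}(A)^{-2}\le\mathbb E\operatorname{tr}(A^\top A)^{-1}=k/(d-k-1)\le1$. By (3), the displayed bound has $L^2$ norm at most $4dR/s$. By Cauchy–Schwarz and (2), the event $\mathcal G^c$ contributes at most
$$4\sqrt2\,(dR/s)\,e^{-K^2/1024}\le d^{-1/2}\le\varepsilon .$$
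The last inequality holds because $\varepsilon=K/\sqrt{\Lambda_s}$ and $K\ge1$. This proves (4).

**Step 6: Summation.** Let $\Gamma_t^*\ge0$ be the supremum in (4) at time $t$. By (3), the oscillation of $W$ on $B$ is at most $2R\sqrt d/s$. Hence
$$\theta(z_\tau-z_0)\le\sum_{t<\tau}\Gamma_t^*+2R\sqrt d/s .$$
The event $\{t<\tau\}$ lies in $\mathcal F_t$. Take expectations, apply (4) conditionally on $\mathcal F_t$, and divide by $\theta$. ∎

## Appendix D. Proof of Theorem 4.2

We use four published facts. All distributions in them have finite second moments.

1. **Talagrand's inequality** [15]. For a density $\nu$ on $\mathbb R^k$, there is a coupling of $w\sim\nu$ and $g\sim N(0,I)$ with $\mathbb E\|w-g\|^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,I))$.
2. **Stam's inequality** [16]. On $\mathbb R^k$, $\mathcal H(\nu)\ge\frac k2\log(2\pi ek/I(\nu))$.
3. **Convolution** [16]. Adding an independent vector cannot decrease entropy or increase Fisher information. If $I(Y)<\infty$, then $\mathcal H(Y+sZ)-\mathcal H(Y)=\int_0^s\alpha I(Y+\alpha Z)\,d\alpha$.
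4. **Regularization by heat flow** [17, Theorem 11.2.1, applied to the entropy]. For jointly distributed $X,Y$ and $t>0$, $I(Y+\sqrt{2t}\,Z)\le I(X)+t^{-2}\,\mathbb E\|X-Y\|^2$.

Let $Y\in\mathbb R^d$ have finite second moment and finite Fisher information. Let $A\in\mathbb R^{d\times k}$ be an independent standard Gaussian matrix, and let $P_A$ project onto $(\operatorname{range}A)^\perp$. Write $Y=P_AY+Aw$, and let $\nu$ be the conditional law of $w$ given $(A,P_AY)$. Define
$$H_k(Y):=\mathbb E\,\mathcal H(\nu)=\mathcal H(Y)-\mathbb E_A\Big[\mathcal H(P_AY)+\tfrac12\log\det A^\top A\Big]. \tag{7}$$
The equality is the chain rule, with $\mathcal H(P_AY)$ computed in $(\operatorname{range}A)^\perp$ for fixed $A$.

*Proof of Theorem 4.2.* Let $Y_0$ have density $\varphi^2$, where $\varphi$ is the normalized first Dirichlet eigenfunction of $B$. Then $I(Y_0)=4\lambda_0$, and Lemma D.1 gives the first bound.

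For the second bound, let $X$ have density $\psi^2$, where $\psi$ attains $\lambda_s$. Let $Y_2,Y_3,\dots$ be independent copies of the projection of $X$ onto $B$, also independent of $Y_0$. Fact 4 with $t=s^2/2$ gives
$$I(Y_i+sZ)\le4\int\|\nabla\psi\|^2+4\int Q_s\psi^2=4\lambda_s .$$
This controls one scale. To control all smaller scales, set
$$Y=\tfrac12Y_0+\sum_{i\ge2}2^{-i}Y_i .$$
The weights sum to one, so $Y\in B$. Moreover, $I(Y)\le I(Y_0/2)=16\lambda_0$.

For $0<\alpha\le s/2$, take the least $i\ge2$ with $2^{-i}s\le\alpha$. Then $4^i\le4s^2/\alpha^2$, and Fact 3 gives $I(Y+\alpha Z)\le I(2^{-i}(Y_i+sZ))\le4^{i+1}\lambda_s$. Therefore
$$I(Y+\alpha Z)\le16\min\{\lambda_0,\ \Lambda_s/\alpha^2\}.$$

Let $Y'=Y+\frac s2Z$. Then $I(Y')\le64\lambda_s$, and
$$\mathcal H(Y')-\mathcal H(Y)\le16\int_0^s\min\Big\{\lambda_0\alpha,\frac{\Lambda_s}{\alpha}\Big\}d\alpha=8\Lambda_s\Big(1+\log\frac{\lambda_0}{\lambda_s}\Big)=:E .$$
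Since $\mathcal H(P_AY)\le\mathcal H(P_AY')$, equation (7) gives $H_k(Y)\ge H_k(Y')-E$. Apply Lemma D.1(i) to $Y'$ and Lemma D.1(ii) to $Y$. This gives $v_k(B)\ge ke^{-E/k}/(8\sqrt{\lambda_s})$. ∎

### D.1 Bounding the Speed by Entropy

**Lemma D.1.** *Let $k<d$, and let $Y$ have finite second moment and finite Fisher information.*

*(i) $e^{H_k(Y)/k}\ge\sqrt{2\pi e/I(Y)}$.*

*(ii) If $Y\in B$ almost surely, then $v_k(B)\ge k\,e^{H_k(Y)/k}/\sqrt{2\pi e}$.*

*Proof.* (i) Let $p$ be the density of $Y$. The score of $\nu$ at $w$ is $A^\top\nabla\log p(Y)$, so $\mathbb EI(\nu)=kI(Y)$. Apply Stam's inequality and then Jensen's inequality.

(ii) Let $w'\sim\nu$ and $a>0$. Apply Talagrand's inequality to the law of $aw'$. The second moments of $w'$ cancel, leaving a coupling with
$$a\,\mathbb E\,g^\top w'\ge\frac k2+\mathcal H(\nu)+k\log a-\frac k2\log2\pi .$$
Choosing $a=\sqrt{2\pi e}\,e^{-\mathcal H(\nu)/k}$ gives
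$$\mathbb E\,g^\top w'\ge k\,e^{\mathcal H(\nu)/k}/\sqrt{2\pi e}. \tag{8}$$
We may take the optimal coupling, which can be chosen measurably in $\nu$ [18, Corollary 5.22].

Start with $y_0$ distributed as $Y$, and repeat the following steps.

- **Step 1.** Write $y_t=P_{A_t}y_t+A_tw$, and form $\nu$ from $(A_t,P_{A_t}y_t)$.
- **Step 2.** Draw $w'$ from its conditional law given $g=g_t$ under the coupling (8).
- **Step 3.** Apply the input $c_t=w'-w$.

The vector $g_t$ is independent of $(y_t,A_t)$. Hence $w'$ has conditional law $\nu$ given $(y_t,A_t)$. By induction, $y_{t+1}=P_{A_t}y_t+A_tw'$ is distributed as $Y$, so the method is safe. The same independence gives $\mathbb E\,g_t^\top w=0$. By (8) and Jensen's inequality, the expected progress of each step is at least $ke^{H_k(Y)/k}/\sqrt{2\pi e}$. ∎

## Appendix E. Proof of Corollary 4.3

(i) By Lemma F.1, $s^2\ge\Lambda_s/\lambda_0\ge4r^2/(\pi d)^2$. Since $R\ge2r$, it follows that $\log(2+d+R/s)=O(\ell)$. Theorem 4.1 with $\varepsilon=1/20$ gives the first claim.

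In the second claim, $1\le\Lambda_s\le d/2$. Lemma F.1 then gives $s\le3R$, so $\log(\lambda_0/\lambda_s)\le\log(\lambda_0s^2)=O(\ell)$. For large $C$, the exponent in Theorem 4.2 is at least $-1$, and $8e<22$.

(ii) Place the center of an inscribed ball at the origin. Let $\kappa=r\sqrt{\lambda_0}$ and $\varepsilon=C_2q^{1/3}$, where $C_2$ is a large absolute constant. For small $q$ we have $\varepsilon\le1/16$. Set $t=\varepsilon r$ and $s^2=t/\sqrt{\lambda_0}$.

Let $\vartheta(y)$ equal $0$ when $\operatorname{dist}(y,B)\le t$ and $\pi/2$ when $\operatorname{dist}(y,B)\ge2t$, and let it be linear in the distance in between. With $\psi$ attaining $\lambda_s$, we use the standard localization identity
$$\|\nabla(\psi\cos\vartheta)\|^2+\|\nabla(\psi\sin\vartheta)\|^2=\|\nabla\psi\|^2+\psi^2\|\nabla\vartheta\|^2 .$$
The function $\psi\cos\vartheta$ vanishes outside $(1+2\varepsilon)B$. On the support of $\psi\sin\vartheta$ we have $Q_s\ge t^2/s^4=\lambda_0$. Since $\varepsilon^3\kappa\ge C_2^3$,
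$$\lambda_s\ge\frac{\lambda_0}{(1+2\varepsilon)^2}-\frac{\pi^2}{4t^2}\ge\lambda_0\Big(1-4\varepsilon-\frac{\pi^2}{4\varepsilon^2\kappa^2}\Big)\ge(1-5\varepsilon)\lambda_0 .$$

Thus $\varepsilon^2\Lambda_s\ge\varepsilon^3\kappa/2=C_2^3(k+\ell)/2$. Also, $R/s=(R/r)\sqrt{\kappa/\varepsilon}\le\kappa R/r\le\pi dR/(2r)$. So (2) holds for large $C_2$, and Theorems 4.1 and 4.2 give the claim. ∎

## Appendix F. Auxiliaries

**Lemma F.1.** *We have $\lambda_s\le\lambda_0\le\pi^2d^2/(4r^2)$ and $d/\sqrt2-R^2/s^2\le\Lambda_s\le d$. Moreover, $\Lambda_s$ takes every value in $(0,d/2]$.*

*Proof.* Dirichlet test functions pay no penalty, and $B$ contains a cube of half-side $r/\sqrt d$. This gives the first pair of bounds.

Translate so that $0\in B$. Then $\frac12\|y\|^2-R^2\le\operatorname{dist}(y,B)^2\le\|y\|^2$. The second pair follows because $-\Delta+a^2\|y\|^2$ has least eigenvalue $ad$.

Finally, $\lambda_{s'}\le\lambda_s\le(s'/s)^4\lambda_{s'}$ for $s<s'$, so $\Lambda_s$ is continuous. It tends to $0$ as $s\to0$ and exceeds $d/2$ for large $s$. ∎

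**Lemma F.2.** *The minimum defining $\lambda_s$ is attained by $\psi=e^{-V}$, where $0\preceq\nabla^2V\preceq s^{-2}I$ and $\Delta V=\lambda_s+\|\nabla V\|^2-Q_s$.*

*Proof.* The potential $Q_s$ is $C^1$, nonnegative and tends to infinity. Hence $\mathcal L=-\Delta+Q_s$ has a simple least eigenvalue with a positive $C^2$ eigenfunction $\psi$ [19]. The formula for $\Delta V$ is the eigenvalue equation.

Let $\mathcal C_L$ be the set of functions $e^{-u}$ with $u$ convex and $u-L\|y\|^2/2$ concave. The function $\operatorname{dist}(y,B)^2$ is convex, and $\operatorname{dist}(y,B)^2-\|y\|^2$ is an infimum of affine functions. So multiplication by $e^{-tQ_s}$ maps $\mathcal C_L$ into $\mathcal C_{L+2t/s^4}$.

The heat operator $e^{t\Delta}$ maps $\mathcal C_L$ into $\mathcal C_{L/(1+2tL)}$. Log-concavity is preserved by Prékopa's theorem [12]. For the other bound, write the function as $e^{-L\|y\|^2/2}$ times a log-convex factor and complete the square. The result is $e^{-L\|y\|^2/(2+4tL)}$ times an average of log-convex functions, and that average is log-convex by Hölder's inequality.

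For $L=s^{-2}$ and $L'=L+2tL^2$, we have $L'/(1+2tL')\le L$. Thus $e^{t\Delta}e^{-tQ_s}$ preserves $\mathcal C_L$.

The class $\mathcal C_L$ is closed under positive multiples and under nonzero $L^2$ limits. For the latter, along a subsequence the exponents converge to finite limits at $d+1$ affinely independent points. Their gradients are uniformly Lipschitz, so the Arzelà–Ascoli theorem applies.

Take a Gaussian $\phi\in\mathcal C_L$. By Trotter's product formula [19], $e^{T\lambda_s}e^{-T\mathcal L}\phi\in\mathcal C_L$. As $T\to\infty$, this converges in $L^2$ to a positive multiple of $\psi$. ∎

**Lemma F.3.** *Let $F:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, and let $A\in\mathbb R^{d\times k}$ be standard Gaussian. For $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\min_{\|u\|=1}F(Au)\ge\mathbb EF(Z)-L(C\sqrt k+t).$$

*Proof.* For unit vectors $u,v$, the vectors $p=(u+v)/2$ and $q=(u-v)/2$ are orthogonal, so $Ap$ and $Aq$ are independent. Given $Ap$, the difference $F(Ap+Aq)-F(Ap-Aq)$ is an odd, $2L$-Lipschitz function of $Aq$. Hence $F(Au)-F(Av)$ is centered and subgaussian with parameter $L\|u-v\|$.

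Dudley's inequality gives $\mathbb E\min_uF(Au)\ge\mathbb EF(Z)-CL\sqrt k$. The minimum is $L$-Lipschitz in $A$ for the Frobenius norm, so Gaussian concentration completes the proof. ∎
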